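# Exact perturbation bounds of singular subspaces under unitarily invariant norms for noise below the gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat A=A+E$ be a real $d_1\times d_2$ matrix and let $r\le \frac12\min\{d_1,d_2\}$. Prescribe the singular values of $A$, and bound the Ky Fan norms of $E$ by the partial sums of a sequence $e_1\ge e_2\ge\cdots$. We determine the largest possible rotation of the leading $r$-dimensional singular subspaces whenever $e_1+e_2$ is smaller than the gap $\delta=\sigma_r(A)-\sigma_{r+1}(A)$. Above this threshold a right angle can occur. The answer holds for every unitarily invariant norm of $\sin\Theta$, and is a maximum of finitely many explicit expressions. If $e_1\le\delta/4$, it is also the exact minimax risk among all subspace estimators. As byproducts, we obtain a closed form for the Ky Fan minimax risk of the low-rank model at small noise, and an attained Davis–Kahan bound for prescribed eigenvalues when the spread of the noise is below the gap.

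**Keywords:** singular value decomposition; Ky Fan norm; perturbation theory; $\sin\Theta$ distance; majorization; minimax risk

**Mathematics Subject Classification:** 15A42, 15A60, 65F55

## 1. Introduction

How far a perturbation can rotate the singular subspaces of a matrix is a basic question about the singular value decomposition (SVD). Consider
$$\hat A=A+E\in\mathbb R^{d_1\times d_2},$$
with a signal $A$ of arbitrary rank and a deterministic perturbation $E$. Put $d=d_1\wedge d_2$, fix $1\le r\le d/2$, and write
$$A=U\Sigma_rV^T+U_\perp\Sigma_{r\perp}V_\perp^T,\qquad \hat A=\hat U\hat\Sigma_r\hat V^T+\hat U_\perp\hat\Sigma_{r\perp}\hat V_\perp^T. \tag{1.1}$$
Here $U,V,\hat U,\hat V$ contain the first $r$ singular vectors, and $\perp$ marks an orthonormal basis of the orthogonal complement. The singular values of $A$ are $\sigma_1\ge\cdots\ge\sigma_d$, and we assume $\delta:=\sigma_r-\sigma_{r+1}>0$.

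For a matrix $M$, let $s(M)$ be the vector of its $r$ largest singular values in decreasing order. The Ky Fan norm $\|M\|_{(k)}$ is the sum of its $k$ largest singular values, and $\|M\|=\|M\|_{(1)}$. The principal angles between two $r$-dimensional subspaces are given by $\sin\Theta(\tilde U,U)=s(U_\perp^T\tilde U)$. We identify this vector with a diagonal matrix.

The classical estimates are due to Davis and Kahan [3], Wedin [13] and Stewart [12]. Yu et al. [14] gave a variant suited to statistics, and Jirak and Wahl [5] used the whole spectrum under a relative gap condition. Cai and Zhang [2] found separate rate-optimal bounds for the left and right subspaces. For a signal of rank $r$, Luo et al. [6] proved Schatten norm bounds involving only the best rank-$r$ approximation $E_r$ of the noise. Qi et al. [10] obtained the Ky Fan counterpart
$$\|\sin\Theta(\hat U,U)\|_{(k)}\le \frac{2\|E_r\|_{(k)}}{\sigma_r}, \tag{1.2}$$
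together with a minimax lower bound that is smaller by a factor $4\sqrt{10}$.

Two questions lie behind these results. Given the singular values of $A$ and $E$, what is the largest rotation that actually occurs? Can another estimator guarantee a smaller error than the SVD? To our knowledge, exact answers have been available only in special cases, such as the spectral norm with $\|E\|$ prescribed, where the $\sin2\Theta$ theorem of [3] is sharp. We answer the first question whenever $\|E\|_{(2)}<\delta$, and the second whenever $\|E\|\le\delta/4$.

Pair the singular values of $A$ outward from the gap:
$$\alpha_i=\sigma_{r+1-i},\qquad \gamma_i=\sigma_{r+i},\qquad i=1,\dots,r.$$
For $b,c\ge0$ with $b+c<\alpha_i-\gamma_i$, define
$$\vartheta_i(b,c)=\frac12\arcsin\frac{b+c}{\alpha_i-\gamma_i}+\frac12\arcsin\frac{b-c}{\alpha_i+\gamma_i}\ \in\ \Big[0,\frac\pi2\Big). \tag{1.3}$$
We begin with the upper bound.

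**Theorem 1.1.** *Suppose that $\|E\|_{(2)}<\delta$, and let $b=s(\hat U_\perp^TE\hat V)$ and $c=s(\hat U^TE\hat V_\perp)$. Then the spans of $\hat U$ and $\hat V$ are uniquely determined, and for $k=1,\dots,r$,*
$$\|\sin\Theta(\hat U,U)\|_{(k)}\le\sum_{i=1}^k\sin\vartheta_i(b_i,c_i),\qquad \|\sin\Theta(\hat V,V)\|_{(k)}\le\sum_{i=1}^k\sin\vartheta_i(c_i,b_i). \tag{1.4}$$

To state the exact results, fix $\sigma=(\sigma_1,\dots,\sigma_d)$ and $e_1\ge\cdots\ge e_d\ge0$, and define the class
$$\mathcal F(\sigma,e)=\Big\{(A,E):\ A\text{ has singular values }\sigma,\quad \|E\|_{(j)}\le e_1+\cdots+e_j\ \text{ for all }j\Big\}.$$
A *loss* is a symmetric, convex, coordinatewise nondecreasing function $\Phi:[0,1]^r\to\mathbb R$. Every unitarily invariant norm of $\sin\Theta$ has the form $\Phi(\sin\Theta)$. So does every such norm of $\Theta$, since $\arcsin$ is convex on $[0,1]$. Set
$$R_\Phi(\sigma,e)=\max_{\pi}\ \Phi\Big(\sin\vartheta_1(e_{\pi(1)},e_{\pi(r+1)}),\ \dots,\ \sin\vartheta_r(e_{\pi(r)},e_{\pi(2r)})\Big), \tag{1.5}$$
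where $\pi$ runs over the permutations of $\{1,\dots,2r\}$.

**Theorem 1.2.** *If $e_1+e_2<\delta$, then for every loss $\Phi$,*
$$\max_{(A,E)\in\mathcal F(\sigma,e)}\Phi\big(\sin\Theta(\hat U,U)\big)=R_\Phi(\sigma,e).$$
*The maximum is attained by a pair in which $E$ has singular values exactly $e$.*

An *estimator* $\tilde U$ is any map sending $\hat A$ to a $d_1\times r$ matrix with orthonormal columns. It may depend on the class and on the loss.

**Theorem 1.3.** *Assume one of the following:*

*(i) $e_1\le\delta/4$, and $\Phi$ is any loss;*

*(ii) $e_1<\delta/2$, and $\Phi(\sin\Theta)$ is a unitarily invariant norm of $\Theta$.*

*Then*
$$\inf_{\tilde U}\ \sup_{(A,E)\in\mathcal F(\sigma,e)}\Phi\big(\sin\Theta(\tilde U,U)\big)=R_\Phi(\sigma,e),$$
*and the infimum is attained by $\hat U$.*

By transposition, Theorems 1.2 and 1.3 also hold for the right singular subspace.

**Remark 1.1.** If only $\|E\|\le\epsilon<\delta/2$ is known, then (1.5) needs no maximization. For all losses at once, the worst principal angles are
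$$\frac12\arcsin\frac{2\epsilon}{\sigma_{r+1-i}-\sigma_{r+i}},\qquad i=1,\dots,r. \tag{1.6}$$
The first is the Davis–Kahan angle, and each later one has its own gap. The gain over (1.2) can be unbounded. For a rank-$r$ signal with singular values $r,r-1,\dots,1$, the worst nuclear norm error is at most $\sqrt2\,\epsilon(1+\log r)$, while (1.2) gives $2r\epsilon$.

**Remark 1.2.** In general the best permutation depends on the loss. Take $r=2$, $\sigma=(1,1,0,0)$ and $e=(\epsilon,\epsilon,0,0)$ with $0<\epsilon<1/2$. The spectral norm is maximized by the pairs $(\epsilon,\epsilon),(0,0)$, and the nuclear norm by $(\epsilon,0),(\epsilon,0)$.

**Remark 1.3.** The condition of Theorem 1.2 is the threshold for a right angle. If $e_1+e_2>\delta$, take $t$ slightly larger than $\delta/2$ and $E=t(u_{r+1}v_{r+1}^T-u_rv_r^T)$, where $u_j,v_j$ are singular vectors of $A$. This pair lies in $\mathcal F(\sigma,e)$, and $u_r$ is orthogonal to $\hat U$.

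Several ingredients are classical. Sums and differences of the left and right angles appear in the SVD of a $2\times2$ matrix [4]. Fixed-point equations for perturbed subspaces are used in [12], reflection across the perturbed subspace in [3], and lower bounds built from $2\times2$ blocks in [2, 10]. The main new step is a system of half-angle identities with no negative term (Lemma 2.2). It can be iterated in the majorization order, and nothing is lost on direct sums of $2\times2$ blocks arranged in matching order.

## 2. Proofs

### 2.1. Auxiliary lemmas

Let $\mathcal D$ be the set of nonnegative nonincreasing vectors in $\mathbb R^r$. Operations on vectors and the order $\le$ are coordinatewise. We write $u\prec_w v$ if, for each $k$, the sum of the $k$ largest entries of $u$ is at most the corresponding sum for $v$. We write $u\prec v$ if in addition the total sums agree. The first lemma collects standard facts [1, 7].

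**Lemma 2.1.**

*(a) For matrices of compatible sizes, $s(M+N)\prec_w s(M)+s(N)$ and $s(MN)\prec_w s(M)s(N)$.*

*(b) If $u\prec_w v$ and $u'\prec_w v'$ in $\mathcal D$, then $u+u'\prec_w v+v'$ and $uu'\prec_w vv'$. Also $h(u)\prec_w h(v)$ for every nondecreasing convex function $h$.*

*(c) If $u\prec_w v$, then $u\le u'\prec v$ for some $u'$. This $u'$ is obtained from $v$ in finitely many steps, each of which replaces a vector by a convex combination of itself and a copy with two entries exchanged. In particular, $\Phi(u)\le\Phi(v)$ for every loss $\Phi$ when $u,v\in[0,1]^r$.*

For a matrix $X$ with $r$ columns and $\|X\|\le1$, put
$$K_X=(I-X^TX)^{1/2},\qquad L_X=(I-XX^T)^{1/2},\qquad T_X=X(I+K_X)^{-1}.$$
Since $XK_X=L_XX$, we have
$$T_X(I+K_X)=(I+L_X)T_X=X,\qquad X^TT_X=I-K_X,\qquad T_XX^T=I-L_X. \tag{2.1}$$
Moreover $s(T_X)=h(s(X))$, where from now on
$$h(x)=\frac{x}{1+\sqrt{1-x^2}},\qquad\text{so that}\qquad h(\sin\theta)=\tan\frac\theta2 .$$
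The Taylor coefficients of $h$ are nonnegative, so $h$ is increasing and convex on $[0,1]$.

Apply the polar decomposition to the top $r\times r$ block of an orthonormal basis. It shows that every $r$-dimensional subspace has an orthonormal basis of the form $\binom{K_X}{X}$. Its complement then has the orthonormal basis $\binom{-X^T}{L_X}$.

Choose coordinates in which $A=\operatorname{diag}(M,N)$, with $M=\Sigma_r$ and $N=\Sigma_{r\perp}$. Changing bases within the perturbed subspaces affects neither the angles nor $b,c$. We may therefore write
$$[\hat U,\hat U_\perp]=\begin{pmatrix}K_X&-X^T\\ X&L_X\end{pmatrix},\qquad [\hat V,\hat V_\perp]=\begin{pmatrix}K_Y&-Y^T\\ Y&L_Y\end{pmatrix},$$
where $s(X)=\sin\Theta(\hat U,U)$ and $s(Y)=\sin\Theta(\hat V,V)$.

**Lemma 2.2.** *Let $B=\hat U_\perp^TE\hat V$, $C=\hat V_\perp^TE^T\hat U$, $F=XM-NY$ and $G=YM-N^TX$. Then*
$$\begin{aligned} X&=(F+NY)M^{-1}, & F&=B+T_X(G+C)^TT_Y,\\ Y&=(G+N^TX)M^{-1},\qquad & G&=C+T_Y(F+B)^TT_X. \end{aligned} \tag{2.2}$$

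*Proof.* The identities on the left restate the definitions. Since $\hat U_\perp^T\hat A\hat V=0$ and $\hat V_\perp^T\hat A^T\hat U=0$,
$$B=-\hat U_\perp^TA\hat V=XMK_Y-L_XNY,\qquad C=-\hat V_\perp^TA^T\hat U=YMK_X-L_YN^TX.$$
Hence, by (2.1),
$$F-B=XM(I-K_Y)-(I-L_X)NY=XMY^TT_Y-T_XX^TNY.$$
On the other hand,
$$(G+C)^T=(I+K_X)MY^T-X^TN(I+L_Y).$$
Multiplying this by $T_X$ on the left and $T_Y$ on the right, and using (2.1), gives the same expression as $F-B$. The identity for $G$ follows by exchanging $(X,N)$ with $(Y,N^T)$. □

Next we solve the scalar version of (2.2). Fix numbers $\alpha>\gamma\ge0$ and $b,c\ge0$ with $b+c<\alpha-\gamma$. Let $\vartheta$ be the function (1.3) for $\alpha,\g amma$. For $z=(x,y,f,g)\in[0,1]^2\times[0,\infty)^2$, define
$$\Psi(z)=\Big(\frac{f+\gamma y}{\alpha},\ \ \frac{g+\gamma x}{\alpha},\ \ b+h(x)h(y)(g+c),\ \ c+h(x)h(y)(f+b)\Big).$$
This map is nondecreasing in $z,b,c,\gamma$ and nonincreasing in $\alpha$. We call $z$ *acute* if $\arcsin x+\arcsin y\le\pi/2$.

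**Lemma 2.3.**

*(a) The map $\Psi$ has exactly one acute fixed point $z^*$. Its first two coordinates are $\sin\vartheta(b,c)$ and $\sin\vartheta(c,b)$.*

*(b) If $z$ is acute and $z\le\Psi(z)$, then $z\le z^*$.*

*(c) The function $\sin\vartheta(b,c)$ is nondecreasing in $b,c,\gamma$ and nonincreasing in $\alpha$. It is convex in $b$ for fixed $c$, and convex in $c$ for fixed $b$.*

*Proof.* Put
$$P=\frac{b+c}{\alpha-\gamma},\qquad Q=\frac{b-c}{\alpha+\gamma},\qquad\text{so that}\quad |Q|\le P<1.$$
For $0\le p<1$, let $\Psi^{[p]}$ be the affine map obtained from $\Psi$ by replacing $h(x)h(y)$ with $p$. Its linear part has nonnegative entries and eigenvalues $\pm\gamma/\alpha$, $\pm p$. Its iterates therefore converge, from any starting point, to a unique fixed point $\bar z(p)\ge0$, which is nondecreasing in $p$. Also, $z\le\Psi^{[p]}(z)$ implies $z\le\bar z(p)$. Adding and subtracting the fixed-point equations gives
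$$\bar x+\bar y=\rho P,\qquad \bar x-\bar y=\frac Q\rho,\qquad\text{where }\ \rho=\frac{1+p}{1-p}. \tag{2.3}$$

Now let $z$ be acute, with $x=\sin\theta$ and $y=\sin\varphi$, and take $p=h(x)h(y)<1$. Then $\rho=\cos\frac{\theta-\varphi}2\big/\cos\frac{\theta+\varphi}2$. Write
$$P'=\sin(\theta+\varphi),\qquad Q'=\sin(\theta-\varphi),\qquad \psi(t)=1+\sqrt{1-t^2}.$$
We have $|Q'|\le P'$ and
$$x+y=\rho P',\qquad x-y=\frac{Q'}\rho,\qquad \rho^2=\frac{\psi(Q')}{\psi(P')}. \tag{2.4}$$

(a) The point $z$ is fixed by $\Psi$ exactly when $z=\bar z(p)$. By (2.3) and (2.4), the first two coordinates agree exactly when $P'=P$ and $Q'=Q$. This means $\theta=\vartheta(b,c)$ and $\varphi=\vartheta(c,b)$, and the other two coordinates are then determined. Denote the corresponding values of $p,\rho$ by $p_*,\rho_*$. Then $\rho_*^2=\psi(Q)/\psi(P)$.

(b) The hypothesis gives $z\le\bar z(p)$. By (2.3) and (2.4), the inequalities $x\le\bar x$ and $y\le\bar y$ say that
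$$|Q-Q'|\le\rho^2(P-P'). \tag{2.5}$$
In particular $P'\le P$. We claim that
$$\psi(Q')-\psi(Q)\le\rho^2\big(\psi(P')-\psi(P)\big). \tag{2.6}$$
If $|Q|\le|Q'|$, the left side is nonpositive and the right side is nonnegative. Otherwise $P'<P$. Since $|Q'|\le P'$ and $|Q|\le P$, the chord slope of the convex increasing function $-\psi$ over $[|Q'|,|Q|]$ is at most its chord slope over $[P',P]$. Together with (2.5), this proves (2.6).

As $\psi(Q')=\rho^2\psi(P')$, inequality (2.6) reads $\rho^2\psi(P)\le\psi(Q)$. Thus $\rho\le\rho_*$, so $p\le p_*$ and
$$z\le\bar z(p)\le\bar z(p_*)=z^*.$$

(c) If a change of parameters increases $\Psi$, the old fixed point satisfies the hypothesis of (b) for the new map. This proves monotonicity.

The iterates $\Psi^n(0)$ increase and are bounded by $z^*$. Their limit is an acute fixed point, so it equals $z^*$. Nonnegative nondecreasing convex functions of one variable are closed under sums, products and composition with $h$. Hence every coordinate of $\Psi^n(0)$ is convex in $b$ for fixed $c$, and in $c$ for fixed $b$. The same is true of the limit. □

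The last lemma is used for the minimax lower bound. A two-point argument with the triangle inequality for $\sin\Theta$ gives only $\frac12\sin2\theta$ in place of $\sin\theta$, so we use $2^r$ subspaces.

**Lemma 2.4.** *Let $w_1,\dots,w_{d_1}$ be an orthonormal basis and let $\pi/12\ge\theta_1\ge\cdots\ge\theta_r\ge0$. For signs $\varepsilon_i\in\{\pm1\}$, let $U_\varepsilon$ have columns $\cos\theta_i\,w_i-\varepsilon_i\sin\theta_i\,w_{r+i}$, $i\le r$. Then for every $r$-dimensional subspace $\tilde U$ and every loss $\Phi$,*
$$\max_\varepsilon\Phi\big(\sin\Theta(\tilde U,U_\varepsilon)\big)\ge\Phi(\sin\theta_1,\dots,\sin\theta_r).$$

*Proof.* In the given basis write $\tilde U=\binom{K}{X}$ with $K=K_X$. Put $m=d_1-r$, set $\theta_j=0$ for $r<j\le m$, and allow $\varepsilon\in\{\pm1\}^m$. The vectors
$$\sin\theta_j\,w_j+\varepsilon_j\cos\theta_j\,w_{r+j},\qquad j\le m,$$
form an orthonormal basis $U_{\varepsilon\perp}$ of the complement of $U_\varepsilon$. Let $\xi=\sin\theta_1$ and $\zeta=\cos\theta_1$.

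Fix $k\le r$. Keep the first $k$ columns of $U_{\varepsilon\perp}^T\tilde U$, and append zero columns to obtain an $m\times m$ matrix
$$W_\varepsilon=H+D_\varepsilon DZ,\qquad D_\varepsilon=\operatorname{diag}(\varepsilon_j),\quad D=\operatorname{diag}(\cos\theta_j).$$
Here $Z$ consists of the first $k$ columns of $X$, followed by zeros. The entries of $H$ are $H_{ji}=\sin\theta_jK_{ji}$ for $j\le r$, $i\le k$, and zero otherwise. Thus $\|Z\|\le1$, $\|H\|\le\xi$, and the nuclear norm satisfies
$$\|W_\varepsilon\|_*\le\|\sin\Theta(\tilde U,U_\varepsilon)\|_{(k)}.$$
Put $a=\sum_iZ_{ii}^2$ and $a'=\sum_{j\ne i}Z_{ji}^2$. Since $K\succeq K^2=I-X^TX$,
$$\operatorname{tr}H\ge\sum_{i=1}^k\sin\theta_i-\xi(a+a'). \tag{2.7}$$

First choose the signs so that $\varepsilon_iX_{ii}=|X_{ii}|$ for all $i\le r$. As $|Z_{ii}|\ge Z_{ii}^2$,
$$\|W_\varepsilon\|_*\ge\operatorname{tr}W_\varepsilon\ge\operatorname{tr}H+\zeta a. \tag{2.8}$$

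Next take independent uniform signs, and let $J=\frac12(D_\varepsilon Z-Z^TD_\varepsilon)$. This matrix is skew-symmetric with $\|J\|\le1$. Hence $I+J+J^2$ is normal, and the squared moduli of its eigenvalues have the form $1-\lambda^2+\lambda^4$ with $|\lambda|\le1$. So it is a contraction, and
$$\|W_\varepsilon\|_*\ge\langle I+J+J^2,\ H+D_\varepsilon DZ\rangle$$
for the trace inner product. The terms that are odd in $\varepsilon$ have mean zero. From $J_{ji}=\frac12(\varepsilon_jZ_{ji}-\varepsilon_iZ_{ij})$ we get
$$\mathbb E\langle J,D_\varepsilon DZ\rangle=\frac12\sum_{j\ne i}\cos\theta_j\,Z_{ji}^2\ge\frac{\zeta a'}2,\qquad \mathbb E|\langle J^2,H\rangle|\le\xi\,\mathbb E\|J\|_F^2=\frac{\xi a'}2.$$
Therefore
$$\mathbb E\|W_\varepsilon\|_*\ge\operatorname{tr}H+\frac{\zeta-\xi}{2}\,a'. \tag{2.9}$$

Now use the first choice of signs with probability $\xi/\zeta$, and the second otherwise. This distribution does not depend on $k$. By (2.7)–(2.9),
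$$\mathbb E\|\sin\Theta(\tilde U,U_\varepsilon)\|_{(k)}\ge\sum_{i=1}^k\sin\theta_i+\Big(\frac{(\zeta-\xi)^2}{2\zeta}-\xi\Big)a'=\sum_{i=1}^k\sin\theta_i+\frac{1-2\sin2\theta_1}{2\zeta}\,a'.$$
The last term is nonnegative because $\theta_1\le\pi/12$. Thus $(\sin\theta_i)_{i\le r}\prec_w\mathbb E\sin\Theta(\tilde U,U_\varepsilon)$. Lemma 2.1(c) and Jensen's inequality complete the proof. □

### 2.2. Proof of Theorem 1.1

*Proof.* Mirsky's theorem [9] states that the vector of absolute changes in the singular values is weakly majorized by the singular values of the perturbation. For $0\le t\le1$ it gives
$$\sigma_r(A+tE)-\sigma_{r+1}(A+tE)\ge\delta-\|E\|_{(2)}>0. \tag{2.10}$$
So the leading singular subspaces of $A+tE$ are unique and continuous in $t$.

The matrix $\frac12\big(E-(2\hat U\hat U^T-I)E(2\hat V\hat V^T-I)\big)$ is the off-diagonal part of $E$ in the bases of $\hat A$. Its nonzero singular values are the nonzero entries of $b$ and $c$. Consequently
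$$(b,c)\prec_w\big(\sigma_1(E),\dots,\sigma_{2r}(E)\big). \tag{2.11}$$
In particular $b_i+c_i\le\|E\|_{(2)}<\delta\le\alpha_i-\gamma_i$ for all $i$.

Let $\Psi_i$ be the map of Lemma 2.3 with parameters $\alpha_i,\gamma_i,b_i,c_i$, and let $z_i^*$ be its acute fixed point. The vectors $(1/\alpha_i)$, $(\gamma_i)$, $b$, $c$ lie in $\mathcal D$, so $\Psi_1\ge\Psi_2\ge\cdots\ge\Psi_r$ pointwise.

Let $\mathbf\Psi$ act on a quadruple of vectors $\mathbf z=(x,y,f,g)$ by applying $\Psi_i$ to $z_i=(x_i,y_i,f_i,g_i)$. We read $\prec_w$ for quadruples vector by vector. By Lemma 2.1(b), on its domain $\mathbf\Psi$ maps $\mathcal D^4$ into $\mathcal D^4$ and preserves $\prec_w$ there.

Take $\mathbf z=(s(X),s(Y),s(F),s(G))$ from Lemma 2.2. We have $s(M^{-1})=(1/\alpha_i)$, $s(N)=(\gamma_i)$, $s(B)=b$ and $s(C)=c$. Thus (2.2) and Lemma 2.1 give
$$\mathbf z\prec_w\mathbf\Psi(\mathbf z). \tag{2.12}$$

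*Step 1: assume that $z_1$ is acute.* The first entries in (2.12) give $z_1\le\Psi_1(z_1)$. Hence $z_1\le z_1^*$ by Lemma 2.3(b). Define
$$z_i^{(0)}=z_1^*\quad(i\le r),\qquad \mathbf z^{(n+1)}=\mathbf\Psi(\mathbf z^{(n)}).$$
Since $\Psi_i(z_1^*)\le\Psi_1(z_1^*)=z_1^*$, each sequence $z_i^{(n)}$ is well defined and nonincreasing in $n$. Its limit is a fixed point of $\Psi_i$ lying below $z_1^*$. This limit is acute, so it equals $z_i^*$.

We have $\mathbf z\prec_w\mathbf z^{(0)}$, because $z_i\le z_1\le z_1^*$. If $\mathbf z\prec_w\mathbf z^{(n)}$, then
$$\mathbf z\prec_w\mathbf\Psi(\mathbf z)\prec_w\mathbf\Psi(\mathbf z^{(n)})=\mathbf z^{(n+1)}.$$
Let $n\to\infty$. The limiting vectors lie in $\mathcal D$, and the first two of them yield (1.4).

*Step 2: $z_1$ is always acute.* Let $\omega(t)$ be the sum of the largest left angle and the largest right angle between $A$ and $A+tE$. By (2.10) it is continuous, and $\omega(0)=0$. Whenever $\omega(t)\le\pi/2$, Step 1 with $k=1$, together with (1.3) and (2.11), gives
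$$\omega(t)\le\arcsin\frac{\|E\|_{(2)}}{\delta}<\frac\pi2 .$$
Thus $\omega$ never takes the value $\pi/2$ on $[0,1]$, and $\omega(1)<\pi/2$. □

### 2.3. Proof of Theorem 1.2

*Proof.* *Upper bound.* For nonnegative $(b,c)\prec_w(e_1,\dots,e_{2r})$, not necessarily ordered, put
$$\Gamma(b,c)=\Phi\big(\sin\vartheta_1(b_1,c_1),\dots,\sin\vartheta_r(b_r,c_r)\big).$$
By Theorem 1.1, Lemma 2.1(c) and (2.11), it suffices to show that $\Gamma\le R_\Phi(\sigma,e)$.

Consider a segment along which only two of the $2r$ coordinates vary, with constant sum. There are two cases.

- If they belong to different pairs $(b_i,c_i)$, then $\Gamma$ is convex along the segment, by Lemma 2.3(c).
- If they belong to the same pair, then $b_i+c_i$ is constant. By (1.3), $\Gamma$ is monotone along the segment.

In both cases $\Gamma$ is largest at an endpoint.

Let $\bar\Gamma(v)$ be the maximum of $\Gamma$ over all permutations of $v$. We have just shown that the averaging steps of Lemma 2.1(c) cannot increase $\bar\Gamma$. Also, $\bar\Gamma$ is coordinatewise nondecreasing by Lemma 2.3(c). Therefore
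$$\Gamma(b,c)\le\bar\Gamma(e_1,\dots,e_{2r})=R_\Phi(\sigma,e).$$

*Equality.* Take a maximizing permutation in (1.5). Put
$$b_i=e_{\pi(i)},\qquad c_i=e_{\pi(r+i)},\qquad \theta_i=\vartheta_i(b_i,c_i),\qquad \varphi_i=\vartheta_i(c_i,b_i),$$
and let $O_\theta$ be the plane rotation by $\theta$. From
$$(\alpha_i-\gamma_i)\sin(\theta_i+\varphi_i)=b_i+c_i,\qquad (\alpha_i+\gamma_i)\sin(\theta_i-\varphi_i)=b_i-c_i$$
we obtain
$$A_i:=O_{\theta_i}\begin{pmatrix}\alpha_i&0\\0&\gamma_i\end{pmatrix}O_{\varphi_i}^T=\begin{pmatrix}\hat\alpha_i&c_i\\ b_i&\hat\gamma_i\end{pmatrix}.\qquad\text{Set}\quad E_i:=-\begin{pmatrix}0&c_i\\ b_i&0\end{pmatrix}. \tag{2.13}$$
Here $\hat\gamma_i\ge0$ and $\hat\alpha_i-\hat\gamma_i=(\alpha_i-\gamma_i)\cos(\theta_i+\varphi_i)>0$.

Let $A$ be the direct sum of the $A_i$ and a rectangular diagonal block with entries $\sigma_{2r+1},\dots,\sigma_d$. Let $E$ be the direct sum of the $E_i$ and a similar block with entries $e_{2r+1},\dots,e_d$. Their singular values are $\sigma$ and $e$, and $\hat A$ is diagonal with nonnegative entries.

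The norms of two distinct blocks of $E$ add up to at most $e_1+e_2<\delta$. So for $j\ne i$, Weyl's inequality gives
$$\hat\alpha_i\ge\sigma_r-\|E_i\|>\sigma_{r+1}+\|E_j\|\ge\hat\gamma_j.$$
For the same reason, $\hat\alpha_i$ exceeds every entry of the last block of $\hat A$. Hence $\hat U$ is spanned by the first coordinate vectors of the $r$ blocks. Its principal angles with $U$ are $\theta_1,\dots,\theta_r$, and the loss equals $R_\Phi(\sigma,e)$. □

### 2.4. Proof of Theorem 1.3

*Proof.* By Theorem 1.2, the worst loss of $\hat U$ is $R_\Phi(\sigma,e)$. For the lower bound, take the extremal pair above and conjugate $A_i$ and $E_i$ by $\operatorname{diag}(1,-\varepsilon_i)$. This gives $2^r$ pairs in $\mathcal F(\sigma,e)$ with the same observation $\hat A$. After reordering, their leading left subspaces are the $U_\varepsilon$ of Lemma 2.4. By Lemma 2.3(c), the angles satisfy
$$\theta_i\le\frac12\arcsin\frac{2e_1}{\delta}.$$

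In case (i), all $\theta_i\le\pi/12$. Applying Lemma 2.4 to $\tilde U(\hat A)$ proves the claim.

In case (ii), all $\theta_i<\pi/4$, so the principal angles between $U_\varepsilon$ and $U_{-\varepsilon}$ are $2\theta_i$. Every unitarily invariant norm of $\Theta$ is a metric on the $r$-dimensional subspaces [11]. In this metric $U_\varepsilon$ and $U_{-\varepsilon}$ are at distance $2R_\Phi(\sigma,e)$. One of them is therefore at distance at least $R_\Phi(\sigma,e)$ from $\tilde U(\hat A)$. □

## 3. Perturbation bounds for low-rank and symmetric matrices

### 3.1. Low-rank matrices under Ky Fan norm

For $1\le k\le d$, Qi et al. [10] considered the class
$$\mathcal F_r(\alpha,\beta)=\{(A,E):\ \operatorname{rank}A=r,\ \ \sigma_r(A)\ge\alpha,\ \ \|E\|_{(k)}\le\beta\}.$$
For $\beta\le(k\wedge r)\alpha$, they placed its minimax risk between $\beta/(2\sqrt{10}\,\alpha)$ and $2\beta/\alpha$. On a smaller range of $\beta$ we can give the exact value.

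**Theorem 3.1.** *If $\beta<\alpha$ and $\beta\le(k\wedge r)\alpha/4$, then*
$$\inf_{\tilde U}\sup_{(A,E)\in\mathcal F_r(\alpha,\beta)}\|\sin\Theta(\tilde U,U)\|_{(k)}=\begin{cases}k\sin\Big(\dfrac12\arcsin\dfrac{2\beta}{k\alpha}\Big),&k\le r,\\[2mm] \beta/\alpha,&k>r,\end{cases}$$
*and the infimum is attained by $\hat U$.*

*Proof.* Rescale so that $\alpha=1$. The assumptions give $\|E\|_{(2)}<1$ throughout the class. Let $\vartheta$ be the function (1.3) with $\alpha_i=1$ and $\gamma_i=0$. Then $\vartheta_i\le\vartheta$ by Lemma 2.3(c). For $\theta=\vartheta(b,c)$ and $\varphi=\vartheta(c,b)$ we have
$$b=\sin\theta\cos\varphi,\qquad c=\cos\theta\sin\varphi,\qquad \theta+\varphi<\frac\pi2. \tag{3.1}$$

*Upper bound for $k\le r$.* Put $t=\sigma_k(E)\le\beta/k$ and $e=(\beta-(k-1)t,\,t,\dots,t)$. Then $(A,E)\in\mathcal F(\sigma,e)$ and $e_1+e_2<1$. Let
$$\theta=\vartheta(e_1,t),\qquad \varphi=\vartheta(t,e_1),\qquad \omega=\frac12\arcsin\frac{2\beta}k .$$
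Since $\theta\ge\varphi\ge\vartheta(t,t)$, Theorem 1.2 and (3.1) give
$$\|\sin\Theta(\hat U,U)\|_{(k)}\le\sin\theta+(k-1)\sin\vartheta(t,t)\le\frac{e_1+(k-1)t}{\cos\varphi}=\frac\beta{\cos\varphi}.$$
As $\beta/\cos\omega=k\sin\omega$, it remains to show that $\varphi\le\omega$.

For $k=1$ this follows from monotonicity. For $k\ge2$, (3.1) gives
$$\beta=\sin\theta\cos\varphi+(k-1)\cos\theta\sin\varphi.$$
The right side is concave in $\theta\in[\varphi,\pi/2-\varphi]$. Its values at the endpoints are $\frac k2\sin2\varphi$ and $\cos^2\varphi+(k-1)\sin^2\varphi\ge1$. Since $\beta<1$, we must have $\frac k2\sin2\varphi\le\beta$. Together with $\varphi<\pi/4$, this gives $\varphi\le\omega$.

*Upper bound for $k>r$.* Take $b,c$ as in Theorem 1.1 and let $\varphi=\vartheta(c_1,b_1)$. By (2.11), $\sum_ib_i+c_1\le\beta$. By (3.1), $c_1\ge\sin^2\varphi\ge\beta(1-\cos\varphi)$. Since $\vartheta(c_i,b_i)\le\varphi$ for all $i$,
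$$\|\sin\Theta(\hat U,U)\|_{(k)}\le\frac{\sum_ib_i}{\cos\varphi}\le\frac{\beta-c_1}{\cos\varphi}\le\beta .$$

*Lower bounds.* Let $\sigma$ consist of $r$ ones followed by zeros. If $k\le r$, take all $e_j=\beta/k$. If $k>r$, take $e_j=\beta/r$ for $j\le r$ and $e_j=0$ otherwise. In both cases $\mathcal F(\sigma,e)\subset\mathcal F_r(1,\beta)$ and $e_1\le1/4$. The identity permutation in (1.5) gives $k\sin\omega$ and $\beta$, respectively. Now apply Theorem 1.3(i). □

### 3.2. Symmetric matrices

For symmetric matrices, a single pair is extremal for all losses. The noise enters through its spectral spread, as in [8].

**Theorem 3.2.** *Let $A,E$ be real symmetric $n\times n$ matrices with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ and $\mu_1\ge\cdots\ge\mu_n$. Suppose that $r\le n/2$ and $\mu_1-\mu_n<\lambda_r-\lambda_{r+1}$. Let $U,\hat U$ span the eigenspaces of the $r$ largest eigenvalues of $A$ and $A+E$. Then*
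$$\|\sin\Theta(\hat U,U)\|_{(k)}\le\sum_{i=1}^k\sin\Big(\frac12\arcsin\frac{\mu_i-\mu_{n+1-i}}{\lambda_{r+1-i}-\lambda_{r+i}}\Big),\qquad k=1,\dots,r.$$
*For any two spectra satisfying these assumptions, some pair $(A,E)$ gives equality for all $k$.*

*Proof.* Add multiples of the identity to $E$ and $A$ so that $\mu_1=-\mu_n$ and both $A$ and $A+E$ are positive definite. Theorem 1.1 then applies with $b=c$, and
$$\vartheta_i(b_i,b_i)=\frac12\arcsin\frac{2b_i}{\lambda_{r+1-i}-\lambda_{r+i}}.$$

We use the known inequality $2b\prec_w(\mu_i-\mu_{n+1-i})_{i\le r}$ from [8], whose proof is short. Choose orthonormal vectors $p_i$ in the span of $\hat U$ and $q_i$ in its complement with $q_i^TEp_i=b_i$. Then
$$2b_i=\tfrac12(p_i+q_i)^TE(p_i+q_i)-\tfrac12(p_i-q_i)^TE(p_i-q_i).$$
Summing over $i\le k$ and applying Ky Fan's maximum principle proves the inequality.

The reciprocals of the gaps are nonincreasing. The function $\sin(\frac12\arcsin t)=\frac12(\sqrt{1+t}-\sqrt{1-t})$ is increasing and convex on $[0,1]$. So Lemma 2.1(b) gives the bound.

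For equality, use (2.13) with $b_i=c_i=\frac12(\mu_i-\mu_{n+1-i})$, and add $\frac12(\mu_i+\mu_{n+1-i})I_2$ to $E_i$. Place the unused eigenvalues in diagonal blocks. Each $2\times2$ block of $A+E$ is diagonal, with its larger entry first. By Weyl's inequality these $r$ entries are at least $\lambda_r+\mu_n$. All other eigenvalues are at most $\lambda_{r+1}+\mu_1$, which is smaller. Thus the principal angles are those in the statement. □

## 4. Numerical examples

We evaluate the nuclear norm of $\sin\Theta$ for rank-$r$ signals and noise with $\|E\|\le0.1$. The first spectrum, $\sigma_i=10/i$, is the one used in the simulations of [10]. The second is $\sigma_i=r+1-i$. The exact values are computed from (1.6), and no simulation is involved. In every case $0.1\le\delta/4$, so each exact value is also the minimax risk.

**Table 1.** Exact worst-case error and the largest value of bound (1.2) over the same class.

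| $r$ | $\sigma_i=10/i$: exact | bound (1.2) | $\sigma_i=r+1-i$: exact | bound (1.2) |
|---|---|---|---|---|
| 3 | 0.060 | 0.18 | 0.184 | 0.60 |
| 9 | 0.451 | 1.62 | 0.284 | 1.80 |
| 15 | 1.207 | 4.50 | 0.332 | 3.00 |

## 5. Conclusions

For prescribed singular values of the signal and the noise, with $r\le\frac12(d_1\wedge d_2)$ and $e_1+e_2<\delta$, we have found the exact worst-case rotation of the leading singular subspaces under every unitarily invariant norm. The SVD is exactly minimax for all these losses at once when $e_1\le\delta/4$, and for unitarily invariant norms of $\Theta$ when $e_1<\delta/2$.

Two questions remain. We do not know the largest noise level at which the SVD stays minimax for every norm of $\sin\Theta$. We also have not determined how large the remaining angles can be when $e_1+e_2>\delta$, where the first one can equal $\pi/2$.
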